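# Arbitrarily small dithers make backup flows continuously differentiable for accessible tame systems and staircase Lipschitz systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictive safety filters differentiate the flow of a backup closed loop. For Lipschitz dynamics this derivative may not exist, and current designs replace it by a set of generalized derivatives. We show that, under controllability conditions, an arbitrarily small smooth periodic dither in the backup input makes the exact flow continuously differentiable. For accessible tame (for example, semialgebraic) Lipschitz systems with $n$ states, almost every admissible trigonometric polynomial of degree $\lceil n/2\rceil$ has this effect. For continuous piecewise affine systems, almost every admissible sinusoid has it if and only if a linear-algebraic test is passed. For Lipschitz systems in controllability staircase form, with no further regularity, one explicit random dither has it almost surely. If the backup design has strict margins, the classical filter is then feasible on its open safe set, and all its Krasovskii solutions are safe, also in the mixed-integer case. Examples show that static feedback cannot replace the dither, and that accessibility is not sufficient without tameness.

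## I. Introduction

### A. Background

A predictive safety filter (PSF) certifies a state by simulating a backup controller from it. It then restricts the input through the sensitivity of that simulation to its initial state [2], [3]. This produces large invariant sets under input constraints, but it requires a differentiable flow. Saturation, elastic contact and neural controllers can all violate this requirement.

He et al. [1] study the problem for continuous piecewise affine (PWA) systems. They trace the loss of differentiability to backup trajectories that ride on a boundary of the partition, and they impose the barrier inequalities for every element of the Clarke Jacobian of the flow. This set has to be determined online. Their invariance theorem also assumes that the resulting feedback is locally Lipschitz, which a mixed-integer filter need not be. They suggest redesigning the backup controller to reduce boundary riding, and they leave general Lipschitz systems open.

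This paper asks whether riding can be removed completely, for all initial states at once, by a negligible change of the backup controller. For a general Lipschitz field this is far from evident. Its points of non-differentiability can be dense, its Jacobian can be discontinuous everywhere, and the input can have fewer components than the state.

### B. Contributions

Throughout, the backup closed loop is Lipschitz in the state and in the added input.

1. For **Lipschitz systems in staircase form**, an explicit $C^\infty$ random dither of any admissible amplitude almost surely makes the flow $C^1$ (Theorem 4). The system may be underactuated and non-affine in the input. Apart from the amplitude, the law of the dither depends only on the number of inputs.

2. For **tame systems**, we identify the exact obstruction to differentiability under generic dithers. It is a manifold of non-differentiability that an open set of inputs cannot leave. Accessible tame systems have $C^1$ flows under almost every multisine of degree $\lceil n/2\rceil$ (Theorem 2). For PWA systems one sinusoid suffices, and the obstruction has a finite test (Theorem 3).

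3. With such a dither, the sensitivity solves the ordinary variational equation along every trajectory. Under strict backup margins, the resulting PSF is safe with **no regularity assumption on the feedback**. Its safe set contains any prescribed compact subset of the original open safe set (Theorem 1).

4. Four examples show that these results cannot be improved in certain natural ways (Proposition 1).

### C. Related work

**Backup filters.** We use the constraints of Chen et al. [3], for which the backup input is always feasible. Semi-infinite filters with classical sensitivities are analyzed in [4], [5]. The work [6] smooths the minimum over the horizon and assumes a $C^1$ backup field. For non-smooth barriers, enforcing only the pointwise active constraints can admit unsafe Filippov solutions [7]. Theorem 1 follows the smooth theory. What is new is that its hypothesis can be met by non-smooth systems.

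**Sensitivities of non-smooth flows.** Clarke bounds the generalized Jacobian of a flow by a variational inclusion [8, Theorem 7.4.1]. Directional derivatives are treated in [9], [10], and Lemma 1 below is a variant of that theory. Marx and Pauwels [11] show that the inclusion gives a conservative Jacobian for path differentiable fields. It is therefore single-valued at almost every initial state. A filter needs more, because its closed loop can slide on the exceptional set.

**Dithers and universal inputs.** Classical dither theory shows that a fast dither makes trajectories close to those of a smoother averaged system [12], [13]. Here no limit is taken, and the dithered flow itself is $C^1$. The dimension count in Lemma 2 follows the idea of Sussmann's universal input theorem for analytic systems [14].

**Regularization by noise.** Additive noise acting on every coordinate can yield differentiable flows for irregular fields [15]–[17]. Regularization persists for noise of any finite smoothness [18], [19]. For Brownian noise propagating through a chain, well-posedness is known when the couplings have Hölder continuous derivatives [20]. Theorem 4 allows a bounded $C^\infty$ signal that enters nonlinearly and propagates through merely Lipschitz couplings. We borrow Davie's combination of concentration and chaining [15]. In place of Gaussian kernel estimates we use a minorization argument, in the spirit of [21].

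### D. Notations

The norm $\|\cdot\|$ is Euclidean, and $\mathbb B_R$ is the closed ball of radius $R$ about the origin. The Lebesgue measure of a set $A$ is $|A|$. A curve *spends zero time* in a set if the times at which it lies in that set form a null set. A measure *dominates* another if it is at least as large on every Borel set.

## II. Preliminaries and dithered backup flows

### A. Dithered backup flows

Consider a system $\dot x=f(x,u)$ with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and continuous $f$. Let $\pi_{\rm b}$ be a backup controller, and put
$$F(x,w):=f(x,\pi_{\rm b}(x)+w),\qquad w\in W:=(-\varepsilon_0,\varepsilon_0)^m,$$
where $\varepsilon_0>0$ may be arbitrarily small. **We assume throughout that $F$ is Lipschitz on $\mathbb R^n\times W$, with constant $L$.**

A *dither* is a periodic $C^\infty$ function $d:\mathbb R\to W$. We write $\phi(t,s,x)$ for the solution at time $t$ of
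$$\dot x=F(x,d(t))\tag{1}$$
that equals $x$ at time $s$. Each map $\phi(t,s,\cdot)$ is a bi-Lipschitz homeomorphism of $\mathbb R^n$. The flow is *differentiable* if $\phi(t,s,\cdot)$ is differentiable everywhere for all $t\ge s$. It is $C^1$ if $\phi$ is jointly $C^1$ in $(t,s,x)$. The sensitivity is $Q:=\partial_x\phi$.

Let $\mathcal N\subset\mathbb R^n\times W$ be the set of points $(x,w)$ such that $F(\cdot,w)$ is not differentiable at $x$. Put $H:=\partial_xF$ outside $\mathcal N$ and $H:=0$ on $\mathcal N$. Then $\mathcal N$ and $H$ are Borel, and $\|H\|\le L$. Let $\mathcal Z$ be the union of $\mathcal N$ and the discontinuity points of $H$ restricted to the complement of $\mathcal N$.

**Definition 1 (Smoothing dither).** A dither is *smoothing* if the flow of (1) is $C^1$ and, for every solution, the curve $(x(t),d(t))$ spends zero time in $\mathcal N$.

### B. Problem statement

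**Problem 1** (Section III): What does a smoothing dither guarantee for the PSF?

**Problem 2** (Section IV): Which PWA systems, and which tame systems, are smoothed by generic dithers?

**Problem 3** (Section V): Is smoothing possible when the dynamics have no regularity beyond Lipschitz continuity?

### C. A criterion for smoothing

**Lemma 1.** Let $d$ have period $T_d$, and put $z_x(t):=(\phi(t,0,x),d(t))$ for $t\in[0,T_d]$.

(i) If every $z_x$ spends zero time in $\mathcal N$, then the flow is differentiable and
$$\partial_tQ(t,s,x)=H(\phi(t,s,x),d(t))\,Q(t,s,x)\ \text{ a.e.},\qquad Q(s,s,x)=I.\tag{2}$$

(ii) If, in addition, $x\mapsto H\circ z_x$ is continuous into $L^1(0,T_d)$, then $d$ is smoothing. Both hypotheses hold if every $z_x$ spends zero time in $\mathcal Z$.

(iii) Suppose that $(x(t),d(t))\in\mathcal N$ on a nontrivial interval for some solution, and that $F$ has one-sided directional derivatives in $x$ at these points. Then the flow is not differentiable.

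*Proof.* See Appendix A. ∎

Under a smoothing dither, the value assigned to the derivative at a kink therefore has no effect on (2).

## III. Safe controller synthesis

**Assumption 1.** The input set $U$ is compact and convex. The functions $h_X$ and $h_{\rm b}$ are $C^1$, and $X:=\{h_X\ge0\}$ is compact. With $S_{\rm b}:=\{h_{\rm b}\ge0\}$ and some $\alpha>0$:

(i) $\pi_{\rm b}(x)+W\subset U$ for all $x\in X$;

(ii) $h_X(x)>0$ and $Dh_{\rm b}(x)F(x,0)+\alpha h_{\rm b}(x)>0$ for all $x\in S_{\rm b}$.

Remark 1 treats non-smooth constraints. Fix a horizon $T>0$, and abbreviate $\phi_\tau:=\phi(t+\tau,t,x)$ and $Q_\tau:=Q(t+\tau,t,x)$. The open safe set is
$$\mathcal S_d:=\{(t,x):\ h_X(\phi_\tau)>0\ \ \forall\tau\in[0,T],\ \ h_{\rm b}(\phi_T)>0\}.$$
For $d=0$ it has the form $\mathbb R\times S_0$. With $v:=f(x,u)-F(x,d(t))$, the filter of [3] reads
$$\begin{aligned}\min_{u\in U}\ &\|u-\pi_{\rm r}(x)\|^2\\ \text{s.t. }\ &Dh_X(\phi_\tau)Q_\tau v\ge-\alpha h_X(\phi_\tau)\quad\forall\tau\in[0,T],\\ &Dh_{\rm b}(\phi_T)\big[Q_Tv+F(\phi_T,d(t+T))\big]\ge-\alpha h_{\rm b}(\phi_T),\end{aligned}\tag{3}$$
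where $\pi_{\rm r}$ is a reference controller. The dither belongs to the prediction and is not added to the output of (3).

A *Krasovskii solution* for a feedback $\pi(t,x)$ is an absolutely continuous curve whose velocity lies, for almost every $t$, in the convex hull of the limits of $f(x_j,\pi(t_j,x_j))$ as $(t_j,x_j)\to(t,x(t))$. Carathéodory and Filippov solutions are special cases.

**Theorem 1 (Feasibility and safety).** Let Assumption 1 hold, and let $K\subset S_0$ be compact. The following statements hold for every smoothing dither with sufficiently small supremum norm.

(a) $\mathbb R\times K\subset\mathcal S_d$, and (3) is feasible on $\mathcal S_d$.

(b) Let $\pi$ be any feedback that is feasible for (3) on $\mathcal S_d$. Krasovskii solutions exist from every point of $\mathcal S_d$. Every maximal one is defined for all future times and stays in $\mathcal S_d$, so $x(t)\in X$.

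(c) If $f$ is affine in $u$ and $\pi_{\rm r}$ is continuous, then the minimizer of (3) is unique and continuous on $\mathcal S_d$.

*Proof.* (a) By Gronwall's inequality, the dithered and undithered predictions differ by at most $e^{LT}\sup\|d\|$. This gives the inclusion. For small $d$, Assumption 1(ii) also holds with $F(x,d(t))$ in place of $F(x,0)$. The input $u=\pi_{\rm b}(x)+d(t)$ gives $v=0$, so it satisfies all inequalities in (3) strictly.

(b) Solutions exist locally, and they can be continued as long as they stay in a compact subset of $\mathcal S_d$ [23, §7]. The inequalities in (3) are affine in $v$, with coefficients continuous in $(t,x)$. They survive limits and convex combinations, so they hold almost everywhere with $v=\dot x(t)-F(x(t),d(t))$.

The flow identity gives $\partial_t\phi(s,t,x)=-Q(s,t,x)F(x,d(t))$. Hence
$$\tfrac{d}{dt}\phi(s,t,x(t))=Q(s,t,x(t))\,v .$$
By the terminal inequality, $e^{\alpha t}h_{\rm b}(\phi(t+T,t,x(t)))$ is nondecreasing. In particular, the predicted endpoint stays in $S_{\rm b}$.

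Let $(t_0,x_0)$ be the initial point, and fix $s\ge t_0$. By the other inequalities, $e^{\alpha t}h_X(\phi(s,t,x(t)))$ is nondecreasing for $\max\{t_0,s-T\}\le t\le s$. Every predicted value of $h_X$ is therefore at least
$$e^{-\alpha T}\min\Big\{\min_{S_{\rm b}}h_X,\ \min_{\tau\in[0,T]}h_X(\phi(t_0+\tau,t_0,x_0))\Big\}>0.$$
Thus the solution stays in a compact subset of $\mathcal S_d$ on bounded time intervals.

(c) The feasible set is compact and convex. It depends continuously on $(t,x)$, because the data are continuous and a strictly feasible input exists. Strict convexity of the cost and Berge's maximum theorem give the claim. ∎

**Remark 1 (Non-smooth constraints).** Suppose that $h_X$ and $h_{\rm b}$ are only Lipschitz, and that Assumption 1(ii) holds for all Clarke gradients of $h_{\rm b}$. Mollify both functions and subtract small constants, so as to obtain smooth and uniformly close minorants. The new gradients are averages of nearby old ones. By compactness of $S_{\rm b}$ and upper semicontinuity of the Clarke gradient, Assumption 1 holds for the minorants. The inclusion $K\subset S_0$ also persists, so Theorem 1 applies.

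It remains to find smoothing dithers.

## IV. Smoothing of tame and PWA systems

### A. Tame systems

We call $F$ *tame* if its restriction to each $\mathbb B_R\times W$ is definable in an o-minimal structure on the real field. Examples are semialgebraic maps, and finite compositions of globally defined analytic functions with $\min$ and $\max$. We use the following standard facts [22].

- Sets given by first-order formulas in definable data are definable.
- A definable set is a finite disjoint union of definable $C^1$ submanifolds. Its dimension is the largest of their dimensions and does not increase under projection.
- A definable subset of full dimension in a definable manifold has nonempty relative interior.
- A definable Lipschitz map on an open set has one-sided directional derivatives everywhere, and it is $C^1$ on a dense open subset.

**Definition 2 (Trap).** A *trap* is a nonempty product $M\times W_0$, where $M\subset\mathbb R^n$ is a $C^1$ submanifold, $W_0\subset W$ is open, and $F(x,w)$ is tangent to $M$ at $x$ for all $(x,w)\in M\times W_0$.

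A solution that starts in $M$ and uses inputs in $W_0$ stays in $M$ for a short time, uniformly in the input. To see this, solve the equation in a chart of $M$ and use uniqueness in $\mathbb R^n$.

We call $\dot x=F(x,w)$ *accessible* if, for every state, every $\tau>0$ and every nonempty open $W_0\subset W$, the set reachable within time $\tau$ by inputs in $W_0$ has nonempty interior. An accessible system has no trap with $\dim M<n$.

Let $\mathcal T_p$ be the set of 1-periodic trigonometric polynomials of degree at most $p$ with values in $W$. It is an open neighborhood of the origin in $\mathbb R^{m(2p+1)}$.

**Lemma 2 (No riding).** Let $F$ be tame and $p\ge n/2$. Let $Y$ be either $\mathcal N$ or $\mathcal Z$, and suppose that $Y$ contains no trap. Then, for almost every $d\in\mathcal T_p$, every curve $z_x$ spends zero time in $Y$.

*Proof.* See Appendix B. ∎

**Theorem 2 (Tame systems).** Let $F$ be tame, and let $p\ge n/2$ be an integer.

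(a) If the system is accessible, or more generally if $\mathcal Z$ contains no trap, then almost every $d\in\mathcal T_p$ is smoothing.

(b) Almost every $d\in\mathcal T_p$ gives a differentiable flow if and only if $\mathcal N$ contains no trap. If $\mathcal N$ contains a trap $M\times W_0$, then no dither that takes a value in $W_0$ gives a differentiable flow.

*Proof.* The set $\mathcal Z$ has empty interior, so any trap in it has $\dim M<n$. Part (a) and sufficiency in (b) now follow from Lemmas 1 and 2.

Suppose that $M\times W_0\subset\mathcal N$ is a trap and that $d(s)\in W_0$. For a solution starting in $M$ at time $s$, the curve $(x(t),d(t))$ stays in $\mathcal N$ on an interval, so Lemma 1(iii) applies. Finally, the dithers with $d(0)\in W_0$ form a nonempty open subset of $\mathcal T_p$. ∎

### B. PWA systems

Let $F$ be continuous and PWA on $\mathbb R^{n+m}$. Refine its partition so that intersecting closed cells meet in common faces. A *kink* is the relative interior $\Gamma$ of a face near which $F$ is not affine. Write the affine hull of $\Gamma$ as $\{Cx+Ew=\gamma\}$, and let $F=Ax+Bw+b$ on a cell containing $\Gamma$. Define the polynomial matrix
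$$g_\Gamma(s):=\det(sI-A)\,\big(C(sI-A)^{-1}B+E\big).$$

**Definition 3 (Rigid kink).** A kink is *rigid* if $g_\Gamma\equiv0$ and some $(x,w)\in\Gamma$ with $w\in W$ satisfies $CA^j(Ax+b)=0$ for $0\le j<n$.

The identity $g_\Gamma\equiv0$ means that $E=0$ and $CA^jB=0$ for all $j$. The second condition is a linear feasibility problem.

**Theorem 3 (One sinusoid).** Let $F$ be continuous and PWA. The dither $d(t)=v\sin\omega t$ is smoothing for almost every $(v,\omega)\in W\times(0,\infty)$ if and only if no kink is rigid. In that case, it is smoothing whenever $g_\Gamma(\mathrm i\omega)v\ne0$ for all kinks with $g_\Gamma\not\equiv0$.

If some kink is rigid and the partition involves only $x$, then no dither gives a differentiable flow.

*Proof.* Suppose that $z_x(t)=(x(t),d(t))$ lies in a kink $\Gamma$ on a set $\Theta$ of times with $|\Theta|>0$. Define the $C^1$ functions $y_0:=Cx+Ed-\gamma$ and
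$$y_{j+1}:=CA^j(Ax+Bd+b)+\sum_{l=1}^{j}CA^{j-l}Bd^{(l)}+Ed^{(j+1)},\qquad j\ge0 .$$
On $\Theta$ we have $y_0=0$ and $\dot y_j=y_{j+1}$. The derivative of a $C^1$ function vanishes almost everywhere on its zero set. By induction, every $y_j$ vanishes almost everywhere on $\Theta$.

Write $\det(sI-A)=\sum_j\chi_js^j$. The Cayley–Hamilton theorem gives
$$\sum_{j=0}^n\chi_jy_{j+1}=g_\Gamma(d/dt)\,\dot d=\omega\operatorname{Re}\big(g_\Gamma(\mathrm i\omega)v\,e^{\mathrm i\omega t}\big).$$
Hence $g_\Gamma(\mathrm i\omega)v=0$. If $g_\Gamma\not\equiv0$, this holds only on a null set of pairs $(v,\omega)$. If $g_\Gamma\equiv0$, the equations $y_{j+1}=0$ show that $\Gamma$ is rigid. The set $\mathcal Z$ lies in the union of the kinks, so Lemma 1(ii) proves sufficiency.

Conversely, let $\Gamma$ be rigid. The affine space
$$M_0:=\{x:\ Cx=\gamma,\ \ CA^j(Ax+b)=0\ \ \forall j\ge0\}$$
has direction space $\bigcap_{j\ge0}\ker CA^j$. This space contains $Ax+Bw+b$ for all $x\in M_0$ and all $w$. Near the point in Definition 3, we therefore obtain a trap $M\times W_0\subset\Gamma$. If the partition involves only $x$, we can take $W_0=W$.

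Since $E=0$, all cells containing $\Gamma$ have the same matrix $B$. Locally, then, $F=F_1(x)+Bw$, where $F_1$ is PWA and is not affine near any point of $M$. A continuous PWA map that is differentiable at a point is affine near that point. Thus $M\times W_0\subset\mathcal N$, and Theorem 2(b) excludes every dither that takes a value in $W_0$. This includes all sinusoids with $v\in W_0$. ∎

## V. Smoothing of Lipschitz systems in staircase form

Without tameness, $\mathcal Z$ can be the whole space, and dimension counting is unavailable. We use the following form of controllability instead. Split the state into blocks $x=(x^1,\dots,x^q)$, split $F$ accordingly, and put $x^0:=w$.

**Assumption 2 (Staircase form).**

(i) For $i\ge2$, the block $F^i$ does not depend on $x^0,\dots,x^{i-2}$.

(ii) Every point of $\mathbb R^n\times W$ has a neighborhood, and compact convex sets $\mathcal K_1,\dots,\mathcal K_q$ of matrices of full row rank, such that $\partial F^i/\partial x^{i-1}\in\mathcal K_i$ almost everywhere in that neighborhood.

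Condition (ii) holds if these blocks have full row rank in every element of the Clarke Jacobian. Every controllable linear system has this form in suitable coordinates. If $f$ has this form, so does $F$ for every Lipschitz $\pi_{\rm b}$, since feedback does not change these blocks.

For $j\ge1$, let $\psi_j(s):=s^{j-1}e^{-1/(s(1-s))}$ on $(0,1)$, and let $\psi_j:=0$ elsewhere. Let the coefficients $a_{k,i,j}$ be independent and uniform on $[-1,1]^m$. Define
$$d(t):=\varepsilon\sum_{k\ge1}2^{-k^2}\sum_{i=0}^{2^k-1}\sum_{j=1}^{k}\psi_j(2^kt-i)\,a_{k,i,j},\qquad t\in[0,1],\tag{4}$$
and extend $d$ with period one.

The $r$-th derivative of the $k$-th level is $O(\varepsilon k^{r+1}2^{kr-k^2})$, and it vanishes at $0$ and $1$. Every realization is therefore $C^\infty$, with $\|d\|_{C^r}\le C_r\varepsilon$ for deterministic constants $C_r$. For $\varepsilon\le\varepsilon_0$, all realizations take values in one compact subset $W'$ of $W$.

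**Theorem 4 (Lipschitz systems).** Let $F$ be Lipschitz and satisfy Assumption 2. For every $\varepsilon\in(0,\varepsilon_0]$, the dither (4) is almost surely smoothing.

The proof rests on two lemmas, both stated under the hypotheses of the theorem. The first says that one time window partly erases the difference between two nearby states. The erased fraction does not shrink with the window.

**Lemma 3 (Overlap).** For every closed ball $K$, there are integers $k_0\ge p\ge1$ and constants $c\in(0,1)$ and $c_1>0$ with the following property.

Let $k\ge k_0$, $\ell:=2^{-k}$ and $0\le i<2^k$. Fix arbitrary values of all coefficients except $a_i:=(a_{k,i,1},\dots,a_{k,i,p})$, and put $\Phi_i(x):=\phi((i+1)\ell,i\ell,x)$. If $x,y\in K$ satisfy
$$\|x-y\|\le\rho_k:=c_1 2^{-k^2}\ell^q,$$
then the laws of $\Phi_i(x)$ and $\Phi_i(y)$ dominate a common absolutely continuous measure of mass $c$.

*Proof.* See Appendix C. ∎

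The second lemma passes from finitely many trajectories to all of them. For a Borel set $O\subset\mathbb R^n\times W$, let
$$\tau_O(x):=|\{t\in[0,1]:z_x(t)\in O\}|.$$

**Lemma 4 (Occupation times).**

(a) For each fixed $x$, $\mathbb E\,\tau_{\mathcal N}(x)=0$.

(b) For every $R>0$, there are finite sets $\mathcal D_k\subset\mathbb B_R$ and a summable positive sequence $\delta_k$, defined for all large $k$, such that every open set $O$ satisfies
$$\mathbb E\sup_{x\in\mathbb B_R}\tau_O(x)\le\sum_{x\in\mathcal D_k}\mathbb E\,\tau_O(x)+\delta_k .$$

*Proof.* See Appendix D. ∎

*Proof of Theorem 4.* Fix an integer $R\ge1$. The formula $\nu_k(O):=\sum_{x\in\mathcal D_k}\mathbb E\,\tau_O(x)$ defines a finite Borel measure, and $\nu_k(\mathcal N)=0$ by Lemma 4(a). Lusin's theorem gives a compact set $\mathcal C_k$, disjoint from $\mathcal N$, on which $H$ is continuous and whose complement $O_k$ satisfies $\nu_k(O_k)\le\delta_k$.

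Put $\theta_k:=\sup_{\mathbb B_R}\tau_{O_k}$. Lemma 4(b) gives $\mathbb E\theta_k\le2\delta_k$, so $\theta_k\to0$ almost surely. Fix a realization with this property.

Since $\mathcal N\subset O_k$ for all $k$, every $z_x$ with $x\in\mathbb B_R$ spends zero time in $\mathcal N$. If $x_j\to x$ in $\mathbb B_R$, then $z_{x_j}\to z_x$ uniformly. Outside a set of times of measure at most $2\theta_k$, both curves lie in $\mathcal C_k$, where $H$ is uniformly continuous. Hence, for every $k$,
$$\limsup_{j\to\infty}\|H\circ z_{x_j}-H\circ z_x\|_{L^1}\le4L\theta_k .$$
Let $k\to\infty$, intersect the almost sure events over all $R$, and apply Lemma 1(ii). ∎

## VI. Case studies

### A. Inverted pendulum

For the pendulum with an elastic wall in [1], the backup closed loop with an added input is
$$\dot x_1=x_2,\qquad \dot x_2=-3x_1+|x_1|-3x_2+w .$$
For $w=0$, the equilibrium rests on the kink $x_1=0$, and the flow is not differentiable by Lemma 1(iii). This is the only kink, and $g_\Gamma\equiv1$. By Theorem 3, a sinusoid of any nonzero amplitude and any positive frequency makes the flow $C^1$.

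### B. Limits of smoothing

**Proposition 1.**

(i) *Static feedback is not enough.* The system $\dot x_1=u$, $\dot x_2=x_1+|x_1|/2$ is in staircase form. No Lipschitz static feedback that has a bounded forward trajectory gives it a differentiable flow.

(ii) *Lipschitz sensitivities cannot be expected.* For the same system with $\pi_{\rm b}=-x_1-x_2$, no dither makes $Q(t,0,\cdot)$ locally Hölder with an exponent above $1/2$, uniformly in $t\in[0,1]$.

(iii) *No single dither works for all systems.* For every scalar dither, some planar Lipschitz system satisfying Assumption 2 has a non-differentiable flow.

(iv) *Accessibility is not enough without tameness.* There is an accessible Lipschitz system with $n=3$ and $m=2$ for which no dither gives a $C^1$ flow.

*Proof.* See Appendix E. ∎

## VII. Conclusions and future work

For accessible tame systems and for Lipschitz systems in staircase form, set-valued backup sensitivities can be removed by an arbitrarily small change of the backup input. For PWA systems, a generic sinusoid does this exactly when no kink is rigid. Under strict backup margins, the classical filter is then safe for all Krasovskii solutions.

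The results are qualitative. They give no modulus of continuity for the sensitivity, which would be needed to choose a sampling period for a given dither amplitude. They also leave (3) non-convex when the system is non-affine in the input. It remains open which condition, between accessibility and staircase form, characterizes smoothing for general Lipschitz systems.

## Appendix

### A. Proof of Lemma 1

(i) On each period, every solution of (1) gives a time shift of some $z_x$. All solutions therefore spend zero time in $\mathcal N$. The difference $\Delta(t):=\phi(t,s,x+\xi)-\phi(t,s,x)$ satisfies
$$\dot\Delta=H(\phi(t,s,x),d(t))\Delta+e_\xi(t),\qquad\|\Delta(t)\|\le e^{L|t-s|}\|\xi\| .$$
Here $\|e_\xi\|\le2L\|\Delta\|$, and $e_\xi(t)/\|\xi\|\to0$ as $\xi\to0$ for almost every $t$. Dominated convergence and Gronwall's inequality give differentiability and (2).

(ii) By periodicity, the $L^1$ continuity holds on every bounded interval. By (2), $Q(t,0,x)$ is invertible and continuous in $(t,x)$. The derivative $\partial_t\phi$ is also continuous. Thus $(t,x)\mapsto(t,\phi(t,0,x))$ is a $C^1$ diffeomorphism. The identity $\phi(t,s,\cdot)=\phi(t,0,\cdot)\circ\phi(s,0,\cdot)^{-1}$ shows that the flow is $C^1$.

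Suppose now that every $z_x$ spends zero time in $\mathcal Z$, and let $x_j\to x$. For almost every $t$, none of the points $z_{x_j}(t)$ and $z_x(t)$ lies in $\mathcal Z$. At such times $H(z_{x_j}(t))\to H(z_x(t))$, and dominated convergence gives the $L^1$ continuity.

(iii) Let $s$ be the left endpoint of a compact subinterval, and put $z(t):=(x(t),d(t))$. Suppose that $\phi(t,s,\cdot)$ has a derivative $Q(t)$ at $x(s)$ for all $t$ in it. Each $Q(t)$ is invertible, because the flow is bi-Lipschitz.

Let $F'(z;v)$ denote the directional derivative in $x$. Taking difference quotients in the integral equation, and using that $F$ is Lipschitz, gives
$$Q(t)v=v+\int_s^tF'(z(r);Q(r)v)\,dr .$$
For almost every $t$, it follows that $F'(z(t);Q(t)v)=\dot Q(t)v$ for all rational vectors $v$. By continuity this holds for all $v$, so $F'(z(t);\cdot)$ is linear. For a Lipschitz map on $\mathbb R^n$, this implies differentiability, which contradicts $z(t)\in\mathcal N$. ∎

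### B. Proof of Lemma 2

It suffices to treat the definable set $Y_0:=Y\cap(\mathbb B_R\times W)$ for each integer $R$. Every nonempty open product is a trap, so $\dim Y_0\le n+m-1$.

*Step 1: Prolongation.* We define sets $Y_k\subset\mathbb R^n\times(\mathbb R^m)^{k+1}$ recursively. Partition $Y_k$ into finitely many definable $C^1$ manifolds. Let $Y_{k+1}$ consist of the pairs $(y,v)$, with $y=(x,w_0,\dots,w_k)\in Y_k$, such that
$$(F(x,w_0),w_1,\dots,w_k,v)\tag{5}$$
is tangent at $y$ to the piece containing $y$. This set is definable.

For a solution of (1), the curve $(x,d,\dots,d^{(k)})$ is $C^1$. It is tangent to a piece at every non-isolated time at which it lies in that piece, and the isolated times are countable. Hence, outside a countable set of times,
$$(x,d)\in Y_0\ \Longrightarrow\ (x,d,\dots,d^{(n)})\in Y_n .\tag{6}$$

*Step 2: Dimension drop.* We claim that $\dim Y_{k+1}\le\dim Y_k+m-1$ whenever $Y_k$ is nonempty. Otherwise, $Y_{k+1}$ contains a nonempty product $\Sigma\times O$, where $\Sigma$ is relatively open in a piece of $Y_k$ and $O\subset\mathbb R^m$ is open. Then (5) is tangent to $\Sigma$ at all of its points, for all $v\in O$.

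Subtracting these vectors shows that every $w_k$-direction is tangent to $\Sigma$. Write $\Sigma$ locally as a graph over one of its tangent spaces. The graph function has zero derivative in $w_k$, so locally $\Sigma=\Sigma'\times O'$, with $\Sigma'$ a $C^1$ manifold and $O'$ open.

If $k\ge1$, the pair $(\Sigma',O')$ has the same tangency property at level $k-1$, with $w_k$ in the role of $v$. Repeating the argument down to level $0$ gives a product $M\times W_0\subset Y_0$ on which $F$ is tangent to $M$. This is a trap, a contradiction.

*Step 3: Conclusion.* Step 2 gives $\dim Y_n\le m(n+1)-1$. The projection $J$ of $Y_n$ onto $(\mathbb R^m)^{n+1}$ is therefore a null set.

Trigonometric polynomials of degree at most $p$ are the solutions of a linear differential equation of order $2p+1\ge n+1$. For each $t$, the linear map $d\mapsto(d(t),\dots,d^{(n)}(t))$ is thus surjective, and the preimage of $J$ is null. By Fubini's theorem, for almost every $d$ this vector lies outside $J$ for almost every $t$. The exceptional set of dithers does not depend on the solution, so (6) proves the lemma. ∎

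### C. Proof of Lemma 3

We first need a density bound that is independent of second derivatives.

**Lemma 5.** Given $N\ge n$ and $\Lambda,\mu>0$, there are $c_0,R>0$ with the following property. Let $\Psi:[-1,1]^N\to\mathbb R^n$ be smooth, with $\Psi(0)=0$. Suppose that $\|D\Psi\|\le\Lambda$ and $\|\lambda D\Psi\|\ge\mu\|\lambda\|$ everywhere, for all row vectors $\lambda$. If $a$ is uniform on the cube, then the law of $\Psi(a)$ dominates $c_0$ times Lebesgue measure on $\mathbb B_R$.

*Proof.* Put $R:=\mu/4$. For $y\in\mathbb B_{2R}$, solve $\dot a=D\Psi(a)^+y$ with $a(0)=0$, where $^+$ denotes the pseudoinverse. On $[0,1]$ the solution stays in $\mathbb B_{1/2}$, and $\Psi(a(1))=y$. Thus $\Psi$ has a smooth right inverse $\sigma:\mathbb B_{2R}\to\mathbb B_{1/2}$.

By the Arzelà–Ascoli theorem, the class of admissible maps has a finite $R/2$-net $\Psi_1,\dots,\Psi_J$ in the supremum norm, consisting of admissible maps. Their right inverses $\sigma_j$ have a common Lipschitz constant $\Lambda'$. Given $\Psi$, choose $\Psi_j$ within distance $R/2$. For $\|b\|\le\beta:=\min\{1/2,R/(2\Lambda)\}$, define
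$$T_b(y):=\Psi(\sigma_j(y)+b),\qquad y\in\mathbb B_{2R}.$$

The map $T_b$ is $\Lambda\Lambda'$-Lipschitz, and $\|T_b(y)-y\|\le R$. For $z\in\mathbb B_R$, Brouwer's theorem gives a fixed point of $y\mapsto y-T_b(y)+z$. Hence the image of $T_b$ contains $\mathbb B_R$, and every Borel set $A\subset\mathbb B_R$ satisfies $|T_b^{-1}(A)|\ge(\Lambda\Lambda')^{-n}|A|$.

Integrate over $b\in\mathbb B_\beta\subset\mathbb R^N$ and exchange the order of integration:
$$|\mathbb B_\beta|\,(\Lambda\Lambda')^{-n}|A|\le\int_{\mathbb B_{2R}}\int_{\mathbb B_\beta}\mathbf 1_A\big(\Psi(\sigma_j(y)+b)\big)\,db\,dy\le|\mathbb B_{2R}|\,|\Psi^{-1}(A)| .$$
All constants depend only on $(N,n,\Lambda,\mu)$. ∎

*Step 1: Localization.* Cover $K\times W'$ by finitely many neighborhoods from Assumption 2(ii). Choose $\kappa>0$ such that each ball of radius $2\kappa$ centered in $K\times W'$ lies in one of them.

Temporarily replace $F$ by a mollification of radius less than $\kappa$. This preserves the Lipschitz constant and Assumption 2(i). By convexity, on each of the balls of radius $\kappa$ the blocks $\partial F^j/\partial x^{j-1}$ lie in one of finitely many tuples $(\mathcal K_1,\dots,\mathcal K_q)$.

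The speeds of $x$ and $d$ are bounded uniformly in the coefficients and in the mollification. For large $k$, a curve $(x(t),d(t))$ that begins a window in $K\times W'$ therefore stays in one such ball during that window.

*Step 2: Scaling.* Let $\eta:=\varepsilon2^{-k^2}$ and $S:=\eta\operatorname{diag}(\ell I,\ell^2I,\dots,\ell^qI)$. Write $\Phi(x,a)$ for $\Phi_i(x)$ when $a_i=a$, and set
$$\Psi(a):=S^{-1}\big(\Phi(x,a)-\Phi(x,0)\big).$$
Use the time variable $s=t/\ell-i\in[0,1]$. For $\xi=(\xi_1,\dots,\xi_p)$, the variational equation gives $D\Psi(a)\xi=\zeta(1)$, where $\zeta=(\zeta^1,\dots,\zeta^q)$ solves
$$\frac{d\zeta^j}{ds}=A_j(s)\zeta^{j-1}+\sum_{l\ge j}\ell^{\,l-j+1}A_{jl}(s)\zeta^l,\qquad\zeta(0)=0,\qquad \zeta^0:=\sum_{r=1}^p\psi_r\xi_r .\tag{7}$$
Here $A_j(s)\in\mathcal K_j$ and $\|A_{jl}\|\le L$. In particular, $\|D\Psi\|\le\Lambda$ for a constant depending only on $p$, $q$ and $L$.

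*Step 3: Uniform surjectivity.* Set $\ell=0$ in (7), and let $\mathcal L$ be the resulting map $\xi\mapsto\zeta(1)$. We claim that there are $p$ and $\mu>0$ such that $\|\lambda\mathcal L\|\ge2\mu\|\lambda\|$, for all the tuples and all measurable selections $A_j(s)\in\mathcal K_j$.

Consider the adjoint equations
$$\dot\lambda^j=-\lambda^{j+1}A_{j+1}\quad(j<q),\qquad\dot\lambda^q=0 .$$
Their solutions satisfy $\lambda(1)\zeta(1)=\int_0^1\lambda^1A_1\zeta^0\,ds$. If the claim fails, then for each $p$ there are selections and an adjoint solution with $\|\lambda(1)\|=1$ and
$$\Big\|\int_0^1\lambda^1A_1\psi_r\,ds\Big\|\le1/p\qquad\text{for all }r\le p .$$

Along a subsequence, the tuple is fixed, the selections converge weak-$*$, and the adjoint solutions converge uniformly. The limit selections take values in the $\mathcal K_j$, because these sets are compact and convex. The limit solves the adjoint equations, and $\int_0^1\lambda^1A_1\psi_r\,ds=0$ for all $r$.

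Density of polynomials gives $\lambda^1A_1=0$ almost everywhere. Full row rank gives $\lambda^1\equiv0$, and the adjoint equations then give $\lambda^2\equiv\dots\equiv\lambda^q\equiv0$. This contradicts $\|\lambda(1)\|=1$ and proves the claim.

For fixed $p$, the remaining terms in (7) change $\mathcal L$ by $O(\ell)$. Hence $\|\lambda D\Psi\|\ge\mu\|\lambda\|$ for all large $k$.

*Step 4: Overlap.* Lemma 5 now applies, with constants independent of $k$, $i$, $x$, the fixed coefficients and the mollification. As the mollification is removed, $\Psi$ converges uniformly. Its laws converge weakly, so the domination persists for the original $F$.

The law of $\Phi(x,a)$ therefore dominates $c_0/\det S$ times Lebesgue measure on the ellipsoid $\Phi(x,0)+S\mathbb B_R$. Put $c_1:=\varepsilon R/(2e^L)$. If $\|x-y\|\le\rho_k$, then
$$\big\|S^{-1}\big(\Phi(x,0)-\Phi(y,0)\big)\big\|\le R/2 .$$
The ellipsoids for $x$ and $y$ then both contain $\Phi(x,0)+S\mathbb B_{R/2}$. This proves the lemma with $c:=c_0|\mathbb B_{R/2}|$. ∎

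### D. Proof of Lemma 4

Let $K_t$ be the set of states reachable at time $t$ from $\mathbb B_R$ with inputs in $W$. Apply Lemma 3 to a ball $K$ that contains $K_t$ for all $t\in[0,1]$. In part (a), take $R\ge\|x\|$.

For $k\ge k_0$, condition on all coefficients except $a_0,\dots,a_{2^k-1}$. These vectors are independent and affect disjoint windows. Hence $x_i:=\phi(i\ell,0,x)$ is a Markov chain, with $x_{i+1}=\Phi_i(x_i)$.

(a) Each realization of $\Phi_i$ is bi-Lipschitz, so the chain maps absolutely continuous measures to absolutely continuous measures. By Lemma 3, each step also turns at least a fraction $c$ of the singular mass into absolutely continuous mass. The singular part of the law of $x_i$ thus has mass at most $(1-c)^i$.

Fix $t\in(0,1)$, let $i:=\lfloor t/\ell\rfloor$, and condition on $a_i$ as well. This does not change the law of $x_i$, and it fixes both $d(t)$ and the bi-Lipschitz map $\phi(t,i\ell,\cdot)$. By Rademacher's theorem, the event $z_x(t)\in\mathcal N$ then requires $x_i$ to lie in a fixed null set. Hence
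$$\mathbb P(z_x(t)\in\mathcal N)\le(1-c)^{\lfloor2^kt\rfloor}.$$
Let $k\to\infty$ and integrate over $t$.

(b) Let $G:\mathbb R^n\times W\to[0,1]$ be continuous, and put $\mathcal I(x):=\int_0^1G(z_x(t))\,dt$. Below, $C$ denotes constants independent of $G$, of $k$ and of the conditioning.

*Step 1: Conditional expectations.* For $x\in K_{i\ell}$, let $V_i(x)$ be the conditional expectation of $\int_{i\ell}^1G(\phi(t,i\ell,x),d(t))\,dt$. Then $V_{2^k}=0$ and
$$V_i(x)=g_i(x)+\mathbb E\,V_{i+1}(\Phi_i(x)),\qquad0\le g_i\le\ell .$$
We prove by backward induction that
$$|V_i(x)-V_i(y)|\le\ell/c+b_i\|x-y\|,\tag{8}$$
where $b_{2^k}:=0$ and $b_i:=e^{L\ell}b_{i+1}+\ell/\rho_k$.

Assume (8) at $i+1$, and define
$$V'(x):=\inf_{y\in K_{(i+1)\ell}}\{V_{i+1}(y)+b_{i+1}\|x-y\|\},\qquad V'':=V_{i+1}-V' .$$
The function $V'$ is $b_{i+1}$-Lipschitz, and $0\le V''\le\ell/c$ on $K_{(i+1)\ell}$. Gronwall's inequality gives
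$$|\mathbb EV'(\Phi_i(x))-\mathbb EV'(\Phi_i(y))|\le e^{L\ell}b_{i+1}\|x-y\| .$$
Moreover,
$$|\mathbb EV''(\Phi_i(x))-\mathbb EV''(\Phi_i(y))|\le\frac{\ell}{c}\Big(1-c+c\,\frac{\|x-y\|}{\rho_k}\Big).$$
For $\|x-y\|\le\rho_k$ this follows from Lemma 3. Otherwise it follows from the range of $V''$. Adding these two bounds and $|g_i(x)-g_i(y)|\le\ell$ gives (8). The recursion yields $b_i\le e^L/\rho_k$.

*Step 2: Concentration.* Let $x,y\in\mathbb B_R$ satisfy $\|x-y\|\le\ell\rho_k$. Then $\|x_i-y_i\|\le e^L\ell\rho_k$ for every $i$, and (8) gives $|V_i(x_i)-V_i(y_i)|\le C\ell$. The Doob martingale of $\mathcal I(x)-\mathcal I(y)$ is
$$\int_0^{i\ell}\big(G(z_x)-G(z_y)\big)\,dt+V_i(x_i)-V_i(y_i).$$
Its initial value and its $1/\ell$ increments are bounded by $C\ell$. The Azuma–Hoeffding bound gives
$$\mathbb E\,e^{\theta(\mathcal I(x)-\mathcal I(y))}\le e^{C\ell(|\theta|+\theta^2)}\qquad\text{for all }\theta\in\mathbb R .$$
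This remains true without the conditioning. For any $J$ such pairs, Jensen's inequality with $|\theta|=\sqrt{\log(2J)/\ell}$ gives
$$\mathbb E\max|\mathcal I(x)-\mathcal I(y)|\le C\sqrt{\ell\log(2J)} .\tag{9}$$

*Step 3: Chaining.* For large $k$, we have $2^{-2k^2}\le\ell\rho_k$. Choose a $2^{-2k^2}$-net $\mathcal D_k$ of $\mathbb B_R$ with at most $e^{Ck^2}$ points. Link each point of $\mathcal D_{k+1}$ to a nearest point of $\mathcal D_k$. By (9),
$$\mathbb E\max_{\mathcal D_{k+1}}\mathcal I\le\mathbb E\max_{\mathcal D_k}\mathcal I+Ck2^{-k/2}.$$
Since $\mathcal I$ is continuous, these maxima converge to $\sup_{\mathbb B_R}\mathcal I$. Therefore
$$\mathbb E\sup_{\mathbb B_R}\mathcal I\le\sum_{x\in\mathcal D_k}\mathbb E\,\mathcal I(x)+\delta_k,\qquad\delta_k:=C\sum_{j\ge k}j2^{-j/2},$$
and the sequence $\delta_k$ is summable.

For an open set $O$, let continuous functions $G$ increase to $\mathbf 1_O$. Monotone convergence gives the claim, and it also shows that $\sup_{\mathbb B_R}\tau_O$ is measurable. ∎

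### E. Proof of Proposition 1

(i) By the Poincaré–Bendixson theorem, the closed loop has an equilibrium or a periodic orbit, and a periodic orbit encloses an equilibrium. Any equilibrium $x^*$ has $x_1^*=0$. The solutions starting from $x^*\pm(\delta,0)$ satisfy
$$x_2(t)-x_2^*=t(\pm\delta+\delta/2)+O(t^2\delta).$$
For a fixed small $t>0$, the sum of these two increments is not $o(\delta)$. The flow is thus not differentiable at $x^*$.

(ii) The solution starting from $x^*=(0,d(0))$ has $x_1(0)=\dot x_1(0)=0$, so $|x_1(t)|\le Ct^2$. The solutions starting from $x^*\pm(\delta,0)$ differ from it by $\pm(\delta,0)+O(t\delta)$. Their first components therefore keep opposite strict signs until time $t_\delta=c'\sqrt\delta$, for some $c'>0$.

At that time, their sensitivities are the matrix exponentials of the two linear modes. The $(2,1)$ entries differ by $t_\delta+O(t_\delta^2)$, while the initial states are $2\delta$ apart.

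(iii) Let $\Gamma$ be a short arc of the solution of $\dot x_1=d(t)$, $\dot x_2=x_1$ that starts at $(1,0)$. It is a smooth embedded arc. Put
$$F(x,w):=\big(w+\operatorname{dist}(x,\Gamma),\ x_1\big).$$
Assumption 2 holds, and the arc is still a solution of (1). At its interior points, the distance has directional derivative $v\mapsto|\nu^{\top}v|$, where $\nu$ is a unit normal. Lemma 1(iii) applies.

(iv) We construct dense open sets $\mathbb R=O_1\supset O_2\supset\cdots$ and numbers $1=r_0>r_1>\cdots$ tending to zero.

Suppose that $O_k$ is given. A finite intersection of its translates is dense and open. For any $y_1,\dots,y_{2^k}\in[-1,1]$, there is therefore a shift $|z|\le1/k$ that puts all $z+y_i$ in $O_k$. By compactness of $[-1,1]^{2^k}$, there is one number $r_k\in(0,r_{k-1}/2)$ such that the shift can always be chosen with
$$[z+y_i-2r_k,\ z+y_i+2r_k]\subset O_k\quad\text{for all }i.\tag{10}$$
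Choose a dense open set $O_{k+1}\subset O_k$ with $|O_{k+1}|\le r_k/4$. Let $\sigma$ be a 1-Lipschitz function with $\sigma'=(-1)^k$ almost everywhere on $O_k\setminus O_{k+1}$.

Take a Cantor set $\mathcal E=\bigcap_k\mathcal E_k$ of measure $3/4$. Here $\mathcal E_0=[0,1]$, and $\mathcal E_{k+1}$ is obtained by removing an open middle interval from each of the $2^k$ intervals of $\mathcal E_k$. Define
$$a(s):=\begin{cases}\min\{\operatorname{dist}(s,\mathcal E),r_k\},&s\in\mathcal E_k\setminus\mathcal E_{k+1},\\ \min\{\operatorname{dist}(s,\mathcal E),1\},&\text{otherwise}.\end{cases}$$
This function is 1-Lipschitz, positive outside $\mathcal E$, and at most $r_k$ on $\mathcal E_k$. With $W=(-1,1)^2$, consider
$$\dot x_1=1,\qquad\dot x_2=a(x_1)w_1,\qquad\dot x_3=\sigma(x_2)+w_2 .$$

The integral of $a$ over every interval is positive. For constant inputs, the map from $(t,w_1,w_2)$, with $t>0$, to the endpoint is therefore continuous and injective, and hence open. The system is accessible.

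Fix any dither, and put $y(t):=\int_0^ta(s)d_1(s)\,ds\in[-1,1]$. For the initial state $(0,z,0)$, the value $x_3(1)$ equals, up to a constant,
$$g(z):=\int_0^1\sigma(z+y(t))\,dt .$$
Let $y_i$ be the values of $y$ at the left endpoints of the intervals of $\mathcal E_k$, and let $z_k$ be the shift in (10). On each of these intervals, $y$ varies by at most $r_k$.

For $t\in\mathcal E$, the interval $[z_k+y(t),\,z_k+y(t)+r_k]$ thus lies in $O_k$, and at most a quarter of it lies in $O_{k+1}$. The average of $(-1)^k\sigma'$ over this interval is at least $1/2$. For all other $t$, it is at least $-1$. Consequently,
$$(-1)^k\,\frac{g(z_k+r_k)-g(z_k)}{r_k}\ge\frac34\cdot\frac12-\frac14=\frac18 .$$
Since $z_k\to0$ and $r_k\to0$, the function $g$ is not $C^1$ near $0$. ∎
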